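# Representation Distortion in Evolving Graphs at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network trained once is often used while its graph keeps growing. Lu et al. (2024) gave a strictly increasing lower bound on the resulting expected distortion for a one-layer graph convolutional network (GCN) with Leaky ReLU activation and randomly perturbed parameters. We determine the order of the distortion at every depth. Let $p_\tau$ be the probability that an $L$-step random walk from a node visits a node added by time $\tau$. If the initial features contain independent noise and a moment condition holds, the distortion of an $L$-layer GCN is $\Theta(\mathbb E p_\tau^2)$, and $\mathbb E p_\tau^2$ is strictly increasing. The constants do not depend on time or on the size of the grown graph. The lower bound holds around arbitrary trained parameters, holds with high probability, and does not require centred features. For two layers and Gaussian noise we obtain a constant that is independent of the trained parameters and asymptotically optimal within a factor $\pi e/6$. We also treat feature-dependent attachment and Barabási–Albert growth.

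## 1 Introduction

New nodes change the neighbourhoods over which a deployed GCN aggregates, so its outputs at old nodes drift. Lu et al. (2024, Theorem 1) quantified this for one layer of width $N$ and negative slope $\beta$, with each parameter perturbed uniformly by at most $\xi$. Their bound on the expected squared drift at node $i$ is

$$
\ell_\tau(i)\ \ge\ \frac{N\beta^2\xi^4}{9}\,\mathbb E\Bigg[\Big(\frac1{d_\tau(i)}-\frac1{d_0(i)}\Big)^2\Big\|\sum_{v\in\mathcal N_0(i)}x_v\Big\|_2^2\Bigg]. \tag{1}
$$

Most networks in use, including most of those in their experiments, have more than one layer. In such a network the hidden changes at different neighbours are averaged and may cancel, and the number of nonlinear units involved grows without bound. Stability theory bounds the drift from above (Gama et al., 2020; Ennadir et al., 2025). Lower stability bounds have been studied at random initialization on graphs of bounded size (Davidson & Dym, 2025). We know of no earlier lower bound for deep nonlinear GCNs that holds around arbitrary parameters and survives unlimited growth.

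Our contributions are the following.

- **Every depth.** We prove lower and upper bounds with the same strictly increasing dependence on time. The lower bound also holds with any prescribed probability below one (Theorem 1).
- **A nearly optimal constant for two layers.** It is independent of the trained parameters and needs no moment condition (Theorem 2).
- **Feature-dependent attachment.** A strictly increasing lower bound persists at every depth when edges are chosen with full knowledge of the initial features (Theorem 3).
- **Preferential attachment.** Starting from $e_0$ edges, the distortion has order $\tau/(e_0+\tau)$ at every depth (Section 4).

## 2 Preliminary

### 2.1 Notations

**Graph.** At time $t$ the undirected graph $\mathcal G_t$ has adjacency matrix $A_t$ and feature matrix $X_t$, with rows $x_v\in\mathbb R^d$. The matrix $A_0$ is fixed. Its nodes $1,\dots,n$ are *old* and all others are *new*. The neighbourhood $\mathcal N_t(v)$ includes $v$, and $d_t(v)=|\mathcal N_t(v)|$. The walk matrix has entries $P_t(v,u)=\mathbf 1\{u\in\mathcal N_t(v)\}/d_t(v)$. For a set $U$, write $P_t^l(v,U)=\sum_{u\in U}P_t^l(v,u)$.

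**Network.** Let $\sigma(y)=\max(y,\beta y)$ with $0<\beta\le1$. The GCN with widths $N_1,\dots,N_L$ computes

$$
H_t^0=X_t,\qquad Z_t^l=P_tH_t^{l-1},\qquad Y_t^l=Z_t^lW^l+\mathbf 1b^l,\qquad H_t^l=\sigma(Y_t^l),\qquad f_t(i)=H_t^L(i)\,a .
$$

The coordinates of $\theta=((W^l,b^l)_{l\le L},a)$ are independent of each other and of the graph process. Each is uniform on $[\theta_j^*-\xi,\theta_j^*+\xi]$, where $\theta^*$ and $\xi>0$ are arbitrary. The case $L=1$ is the model of Lu et al.

Let $K\ge2$ bound $\|W^l_{\cdot j}\|_1+|b^l_j|$ for all $l,j$ and all $\theta$ in this box. In particular $K\ge\xi$. Put

$$
\kappa_L=\frac{\xi^2}{3}\prod_{l=1}^L\frac{N_l\beta^2\xi^2}{3},
$$

so that $\kappa_1$ is the constant in (1).

### 2.2 Problem Formulation

Fix an old node $i$. Its distortion is $\ell_\tau(i)=\mathbb E|f_\tau(i)-f_0(i)|^2$. Let $S$ be the set of nodes within distance $L$ of $i$ in $\mathcal G_0$, and let $s=|S|$. Run the walk $P_\tau$ for $L$ steps from $i$, and define

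$$
p_\tau=\text{probability that it visits a new node},\qquad q_\tau=P_\tau^L(i,S^c).
$$

Both are functions of $A_\tau$. We seek bounds on $\ell_\tau(i)$ in which the evolution enters only through these quantities.

### 2.3 Distortion Is Unavoidable at Every Depth

**Assumption 1 (Growth).** At each time $t\ge1$, node $n+t$ arrives together with some edges incident to it. All other edges and features stay unchanged. Conditionally on the past, the new node is joined to $i$ with positive probability.

**Assumption 2 (Features).**

1. $X_0=X^\circ+\Xi$, where $\Xi$ has a density and is independent of the collection consisting of $X^\circ$, all adjacency matrices and all new features.
2. With $r=\max(L,2)$, there is $B\ge1$ such that $\mathbb E[\max(1,\|x_v\|_\infty)^r\mid A_\tau]\le B^r$ for all $\tau$ and all nodes $v$ of $\mathcal G_\tau$.

**Remark 1.** The noise $\Xi$ may be arbitrarily small. The edges, the new features and $X^\circ$ may depend on one another, so homophily and feature drift are allowed.

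Some restriction on dependence is needed even for (1). Let $\bar x$ be the mean feature on $\mathcal N_0(i)$. By a fair coin toss, let each new node either have feature $\bar x$ and join every node, or have feature $-\bar x$ and join none. The new features are centred given the past, yet $\ell_\tau(i)=0$ for $L=1$. The proof of (1) implicitly uses that they remain centred given the edges.

Write $\mathrm{tv}(h)=d_{\rm TV}(\Xi,\ \Xi+h\mathbf 1_Se_1^\top)$. Translations are continuous in $L^1$, so $\mathrm{tv}(h)\to0$ as $h\to0$.

**Theorem 1.** *Let $L\ge1$ and let Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $\tau$,*

$$
\mathbb P\big(|f_\tau(i)-f_0(i)|\ge c_\varepsilon\,p_\tau\ \big|\ A_\tau\big)\ge1-\varepsilon. \tag{2}
$$

*Moreover, there is $c>0$ such that, for all $\tau$,*

$$
c\,\mathbb E p_\tau^2\ \le\ \ell_\tau(i)\ \le\ C\,\mathbb E p_\tau^2,\qquad C=4K^{2L}B^2\,\mathbb E\|a\|_1^2, \tag{3}
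$$

*and $\mathbb E p_\tau^2$ is strictly increasing in $\tau$. The constants $c$ and $c_\varepsilon$ depend only on $L,\beta,\xi,K,B,s$, the function $\mathrm{tv}$, and (for $c_\varepsilon$) on $\varepsilon$. If $\mathrm{tv}(h)\le J|h|$, then for fixed $L$ and $\varepsilon$ their reciprocals are polynomially bounded in $1/\beta,1/\xi,K,B,s,J$.*

**Remark 2.** The proof is in Appendix A. Since $p_\tau\ge1-d_0(i)/d_\tau(i)$, the degree factor of (1) gives a lower bound at every depth. The quantity $p_\tau$ also detects growth further away from $i$, and (3) shows that it gives the correct order.

If $L\ge2$, all features satisfy $\|x_v\|_\infty\le B$, and $\mathrm{tv}(h)\le J|h|$, the proof gives

$$
\ell_\tau(i)\ \ge\ \frac{c(L)\,N_L\,\beta^{2L}\xi^{2L+2}}{(1+J)^2\,s^{2L-2}K^{2(L-1)^2}B^{2L-4}}\ \mathbb E q_\tau^2, \tag{4}
$$

where $c(L)>0$ depends only on $L$. The powers of $\beta$ and $\xi$ are optimal. Indeed, centre all weights at $0$ and all biases at $-1$. For small $\xi$ every pre-activation is negative, $K=2$ is admissible, and $\ell_\tau(i)=O(\beta^{2L}\xi^{2L+2})$.

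For two layers, the dependence on $K$ and $B$ disappears.

**Theorem 2.** *Let $L=2$, and let Assumptions 1 and 2(1) hold with $\Xi$ having independent $\mathcal N(0,\varsigma^2)$ entries. For every $\theta^*$,*

$$
\ell_\tau(i)\ \ge\ \frac{6}{\pi e}\,\kappa_2\,\frac{d\varsigma^2}{s+2d\varsigma^2}\ \mathbb E q_\tau^2 .
$$

*For no choice of $s,d,\varsigma,\beta,\xi,N_1,N_2$ can the coefficient of $\mathbb E q_\tau^2$ be raised above $\kappa_2d\varsigma^2/s$.*

**Remark 3.** The proof is in Appendix B. The ratio of the two coefficients tends to $\pi e/6<1.43$ as $s/(d\varsigma^2)\to\infty$. The extremal example also shows that $\ell_\tau(i)$ itself can fall by a factor of order $s^2$ over time. Hence any two-sided comparison with an increasing function, such as (3), must lose a power of $s$.

The last theorem dispenses with independent noise. It uses instead the full-support hypothesis of Lu et al.

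**Theorem 3.** *Let $L\ge1$ and let Assumption 1 hold. Suppose that $X_0$ is square integrable with support $\mathbb R^{n\times d}$, and that $\mathbb E[\|x_v\|_\infty\mid A_\tau,X_0]\le B$ for all $\tau$ and all new nodes $v$ of $\mathcal G_\tau$. Put $\Gamma=\max_{v\le n}\|x_v-\mathbf 1_S(v)\bar x\|_\infty$ and $\Lambda=K^L(\mathbb E\|a\|_1^2)^{1/2}$. Then*

$$
\ell_\tau(i)\ \ge\ \mathbb E\Big[\Big(\sqrt{\kappa_L}\,(s+1)^{1-L}p_\tau\|\bar x\|_2-\Lambda(2+2\Gamma+B)\Big)_+^2\Big],
$$

*and the right side is strictly increasing in $\tau$.*

**Remark 4.** The proof is in Appendix C. If the new features are bounded, the edges may depend on all features in any way. This bound relies on the tail of $X_0$ and can be much smaller than (3).

## 3 Methodology

This section outlines the lower bound in Theorem 1.

### 3.1 Why the One-Layer Argument Does Not Iterate

The variance computation behind (1) removes the last layer and reduces the problem to bounding

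$$
\Delta=Z_\tau^L(i)-Z_0^L(i)
$$

from below. For $L\ge2$, this is a difference of averages of activations. The inequality $|\sigma(y)-\sigma(y')|\ge\beta|y-y'|$ gives no lower bound on such a difference.

### 3.2 A Shift That the Initial Graph Cannot Detect

Translate all features in $S$ by one vector, and adjust the bias of a first-layer neuron to compensate. At time $0$, nothing changes for that neuron at the nodes relevant to $i$. At time $\tau$, its pre-activation at $v$ moves in proportion to $P_\tau(v,S^c)$. These movements all have the same sign, so they cannot cancel in a positive average.

### 3.3 Passing Through the Middle Layers by Convexity

To reach the first layer we take a finite difference in one weight per layer. Activations that change slope cause errors, and the grown graph has too many of them for a union bound.

The initial graph, however, has only $s$ relevant nodes, so its contribution is locally affine in a bias. If $\Delta$ is small, the contribution of the grown graph is nearly affine in that bias too. It is also a positive combination of convex functions, so a single second difference bounds the total error, however many nodes there are. Szemerédi's cube lemma supplies the points at which these differences are taken.

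## 4 A Closer Look at Preferential Attachment

Let $\mathcal G_0$ have $e_0$ edges, and suppose $i$ is not isolated. We use the following version of the model of Barabási & Albert (1999). Each new node samples $m$ existing nodes independently, with probability proportional to degree (self-loops excluded), and joins those sampled.

**Corollary 4.** *Under Assumption 2, for every depth $L$,*

$$
\frac{c}{4m(s+1)^{2L}}\cdot\frac{\tau}{e_0+\tau}\ \le\ \ell_\tau(i)\ \le\ 2ms^2C\cdot\frac{\tau}{e_0+\tau}.
$$

*Proof.* Until it receives a new edge, the initial ball of radius $L-1$ about $i$ has total degree between $1$ and $s^2$. At each such step up to time $\tau$, it receives one with probability between $1/(2e_0+2m\tau)$ and $ms^2/(2e_0)$. Lemma 1(c) below, the inequality $1-e^{-x}\ge x/2$ on $[0,1]$ and a union bound give

$$
\frac{\tau}{4m(e_0+\tau)}\le\mathbb P(p_\tau>0)\le\min\Big(1,\frac{ms^2\tau}{2e_0}\Big)\le\frac{2ms^2\tau}{e_0+\tau}.
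$$

By Lemma 1, a positive $p_\tau$ lies in $[(s+1)^{-L},1]$. Now apply (3). ∎

**Remark 5.** A time factor of this form appears in Lu et al. (2024, Theorem 2), for a graph-level regression error of a linear one-layer model.

## 5 Conclusions

At any fixed depth, the distortion of a perturbed Leaky ReLU GCN is determined, up to time-independent constants, by the probability that a random walk meets a new node. For $L\ge3$ we have not optimized the power of $s$. We also leave open whether the dependence on $K$ can be removed there, as it can for $L\le2$.

## Appendix A. Proof for Theorem 1

### A.1 Three Preparatory Lemmas

**Lemma 1.** *Under Assumption 1:*

*(a) $p_\tau\ge p_{\tau-1}$, strictly if node $n+\tau$ joins $i$. Also $p_\tau\ge1-d_0(i)/d_\tau(i)$.*

*(b) $(s+1)^{1-L}p_\tau\le q_\tau\le p_\tau$.*

*(c) $p_\tau>0$ if and only if some node within distance $L-1$ of $i$ in $\mathcal G_0$ has a new neighbour. In that case $q_\tau\ge(s+1)^{-L}$.*

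*Proof.* (a) We have $1-p_\tau=\sum\prod_{j=0}^{L-1}d_\tau(v_j)^{-1}$, summed over the walks $i=v_0,\dots,v_L$ of $\mathcal G_0$ with self-loops. Degrees never decrease, and every term contains the factor $1/d_\tau(i)$. For the last claim, consider only the first step.

(b) A walk that visits only old nodes ends in $S$, so $q_\tau\le p_\tau$. A node outside $S$ has a self-loop and at most $s$ neighbours in $S$. A step from it therefore stays outside $S$ with probability at least $1/(s+1)$. Apply this after the first visit to a new node.

(c) Necessity is clear. Conversely, take a nearest node with a new neighbour, and a shortest path to it in $\mathcal G_0$. The earlier nodes on this path still have degree at most $s$. Follow the path, step to some new node, and then stay outside $S$. Each of these $L$ steps succeeds with probability at least $1/(s+1)$. ∎

Part (a) and Assumption 1 show that $\mathbb E p_\tau^2$ is strictly increasing. The first inequality of the next lemma is the computation of Lu et al.

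**Lemma 2.** *Conditionally on everything except $(W^L,b^L,a)$, and for $\rho>0$,*

$$
\mathbb E|f_\tau(i)-f_0(i)|^2\ge\frac{N_L\beta^2\xi^4}{9}\|\Delta\|_2^2,\qquad
\mathbb P\big(|f_\tau(i)-f_0(i)|<\beta\rho^2\xi^2\|\Delta\|_\infty\big)\le2\rho .
$$

*Proof.* Let $U$ have independent coordinates, each uniform on an interval of length $2\xi$. For fixed $z$ we have $\mathbb E(U\cdot z)^2\ge\xi^2\|z\|_2^2/3$. Conditioning on all coordinates but one gives $\mathbb P(|U\cdot z|<\rho\xi\|z\|_\infty)\le\rho$.

Now $f_\tau(i)-f_0(i)=a\cdot z$ with $z=H_\tau^L(i)-H_0^L(i)$, and $|z_j|\ge\beta|\Delta W^L_{\cdot j}|$. Apply the two facts first to $a$ and then to the columns of $W^L$. ∎

The third lemma is a version of the cube lemma of Szemerédi (1969) for nearly translation-invariant measures.

**Lemma 3.** *For $r\ge0$ and $\rho\in(0,1]$ there is an integer $k=k(r,\rho)\ge1$ with the following property. Let $V$ be a random vector, and let $u_1,\dots,u_r$ satisfy $d_{\rm TV}(V,V+u_j)\le1/k$. Then every Borel set $\mathcal E$ with $\mathbb P(V\in\mathcal E)\ge\rho$ contains a cube*

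$$
\Big\{\omega+\sum_{j\in I}k_ju_j:\ I\subseteq\{1,\dots,r\}\Big\},\qquad k_j\in\{1,\dots,k\}.
$$

*Proof.* The case $r=0$ is trivial. Otherwise put $\nu=\lceil4/\rho\rceil$ and $k=\max(\nu^3,k(r-1,\nu^{-2}))$. For $0\le j<\nu$ we have $d_{\rm TV}(V,V+ju_r)\le\nu^{-2}\le\rho/2$. So the probabilities of the $\nu$ events $\{V+ju_r\in\mathcal E\}$ sum to at least $2$.

By Bonferroni's inequality, two of these events, with indices $j<j'$, intersect in probability at least $2\nu^{-2}$. Hence $\mathcal E'=\mathcal E\cap(\mathcal E-(j'-j)u_r)$ satisfies $\mathbb P(V+ju_r\in\mathcal E')\ge2\nu^{-2}$, and so $\mathbb P(V\in\mathcal E')\ge\nu^{-2}$. Apply the induction hypothesis to $\mathcal E'$. ∎

### A.2 A Deterministic Lower Bound

Let $L\ge2$ and $M=L-1$. Fix $A_\tau$ and $W^1$. A *configuration* consists of $X_\tau$ and the remaining parameters, with $X_0$ given by the first $n$ rows of $X_\tau$.

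We follow one neuron in each of the first $M$ layers. Choose $j_1$ to maximize $|W^1_{1j}|$, and put $j_l=1$ for $2\le l\le M$. Write

$$
w_1=W^1_{1j_1},\qquad w_l=W^l_{j_{l-1}j_l},\qquad b_l=b^l_{j_l},\qquad y_t^l(v)=Y_t^l(v,j_l),\qquad D=\Delta_{j_M}.
$$

Assume $w_1\ne0$. The *compensated shift by $\gamma$* adds $\gamma$ to $b_1$ and subtracts $\gamma/w_1$ from the first feature coordinate of every node in $S$.

Let $k,R\ge1$ and $\delta>0$, and put $\delta_l=(3kK)^{l-1}\delta$. Take step sizes

$$
0<\gamma\le k\delta,\qquad \eta_l\in[\delta/R,\,k\delta/R],\qquad \delta_l^\pm\in[\delta_l,\,k\delta_l]\qquad(2\le l\le M).
$$

Given a configuration $\omega$, let $T_1$ consist of $\omega$ and its compensated shift by $\gamma$. Obtain $T_l$ from $T_{l-1}$ by adding, in all possible ways, an element of $\{0,\eta_l\}$ to $w_l$ and an element of $\{-\delta_l^-,0,\delta_l^+\}$ to $b_l$.

**Lemma 4.** *Suppose that the parameters of every point of $T_M$ lie in the parameter box. Suppose also that, at $\omega$, all features satisfy $\|x_v\|_\infty\le R$ and*

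$$
|y_0^l(v)|>k\delta_l\qquad(v\in S,\ 2\le l\le M). \tag{5}
$$

*Then*

$$
\max_{T_M}|D|\ \ge\ \frac\gamma2\,\beta^{L-1}\Big(\frac{\delta}{6R}\Big)^{L-2}q_\tau .
$$

Note that (5) concerns only the initial graph.

*Proof.* **Step 1: pre-activations move little.** We claim that on $T_l$, for $t\in\{0,\tau\}$, every entry of $Y_t^l$ is within $2k\delta_l$ of its value at $\omega$. If $l\ge2$ and $b_l$ is not moved, it is within $\delta_l$.

The compensated shift changes $Y_t^1(v,j_1)$ by $\gamma P_t(v,S^c)$. For $j\ne j_1$ it changes $Y_t^1(v,j)$ by $-\gamma(W^1_{1j}/w_1)P_t(v,S)$. Both changes have size at most $k\delta$.

Let $l\ge2$, and let primes denote values at a point of $T_l$. Then

$$
Y'^{\,l}-Y^l=(Z'^{\,l}-Z^l)W'^{\,l}+Z^l(W'^{\,l}-W^l)+\mathbf 1(b'^{\,l}-b^l).
$$

The entries of $Z^l$ at $\omega$ have size at most $K^{l-1}R$. So the first two terms contribute at most $2kK\delta_{l-1}+kK^{l-1}\delta\le\delta_l$ to each entry. The third contributes at most $k\delta_l$. This proves the claim.

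**Step 2: nonnegative node weights.** Let $\alpha_t^l(v)=1$ if $y_t^l(v)\ge0$ at $\omega$, and $\alpha_t^l(v)=\beta$ otherwise. Define the fixed weights

$$
\mu_t^M=P_t(i,\cdot),\qquad \mu_t^{l-1}(u)=\sum_v\mu_t^l(v)\,\alpha_t^l(v)\,P_t(v,u).
$$

Then $\mu_\tau^1\ge\beta^{M-1}P_\tau^M(i,\cdot)$, and $\mu_0^l$ is supported within distance $L-l$ of $i$ in $\mathcal G_0$. As a function of the configuration, set

$$
D_l=\sum_v\mu_\tau^l(v)\,\sigma(y_\tau^l(v))-\sum_v\mu_0^l(v)\,\sigma(y_0^l(v)),\qquad m_l=\max_{T_l}|D_l|.
$$

Thus $D_M=D$.

**Step 3: $m_{l-1}\le6m_l/\eta_l$ for $2\le l\le M$.** Let $F_l$ be $D_l$ with each $\sigma(y_t^l(v))$ replaced by $\alpha_t^l(v)y_t^l(v)$. Let $y_v$ be the value of $y_\tau^l(v)$ at $\omega$, and put

$$
r_v(z)=\sigma(y_v+z)-\alpha_\tau^l(v)(y_v+z).
$$

This function is convex and nonnegative, and $r_v(0)=0$. Hence, for $|z|\le\delta_l$,

$$
0\le r_v(z)\le\delta_l\Big(\frac{r_v(\delta_l^+)}{\delta_l^+}+\frac{r_v(-\delta_l^-)}{\delta_l^-}\Big). \tag{6}
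$$

Let $\omega^\pm\in T_l$ be obtained from $\omega$ by adding $\pm\delta_l^\pm$ to $b_l$. By (5), the time-zero part of $D_l$ is affine on the segment between them. The linear terms therefore cancel in the following sum of difference quotients:

$$
\sum_v\mu_\tau^l(v)\Big(\frac{r_v(\delta_l^+)}{\delta_l^+}+\frac{r_v(-\delta_l^-)}{\delta_l^-}\Big)
=\frac{D_l(\omega^+)-D_l(\omega)}{\delta_l^+}+\frac{D_l(\omega^-)-D_l(\omega)}{\delta_l^-}
\le\frac{4m_l}{\delta_l}. \tag{7}
$$

Consider any point of $T_l$ at which $b_l$ is not moved. By Step 1 and (5), no $y_0^l(v)$ with $v\in S$ has changed sign there. So $D_l-F_l=\sum_v\mu_\tau^l(v)r_v(z_v)$ with all $|z_v|\le\delta_l$. By (6) and (7),

$$
0\le D_l-F_l\le4m_l. \tag{8}
$$

Take $\zeta\in T_{l-1}$, and let $\zeta'$ be $\zeta$ with $\eta_l$ added to $w_l$. This move adds $\eta_l\sum_uP_t(v,u)\sigma(y_t^{l-1}(u))$ to $y_t^l(v)$. Therefore

$$
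F_l(\zeta')-F_l(\zeta)=\eta_lD_{l-1}(\zeta).
$$

By (8), the left side has absolute value at most $2m_l+4m_l$. This completes Step 3.

**Step 4: the first layer.** If $\mu_0^1(v)>0$, then $\mathcal N_0(v)\subseteq S$, so the compensated shift fixes $y_0^1(v)$. It increases each $y_\tau^1(v)$ by $\gamma P_\tau(v,S^c)$. All slopes of $\sigma$ are at least $\beta$, so

$$
2m_1\ge\beta\gamma\sum_v\mu_\tau^1(v)P_\tau(v,S^c)\ge\beta^M\gamma\,q_\tau .
$$

Applying Step 3 for $l=2,\dots,M$ proves the lemma. ∎

### A.3 The Lower Bounds

Condition on $A_\tau$ throughout. By Lemma 1 we may assume $q_\tau\ge(s+1)^{-L}$, since otherwise $p_\tau=0$. Put $\rho=\varepsilon/7$ and $k=k(3L,\rho)$. Lemma 3 then applies to any list of at most $3L$ vectors, by padding it with zero vectors. Choose $h_0\in(0,1]$ such that $\mathrm{tv}(h)\le1/(2k)$ for $|h|\le h_0$.

By Assumption 2(1), translating the first feature coordinate on $S$ by such an $h$ changes the conditional law of $X_\tau$ by at most $1/(2k)$ in total variation. We will find $c_1>0$ with

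$$
\mathbb P\big(\|\Delta\|_\infty\ge c_1q_\tau\big)\ge1-5\rho. \tag{9}
$$

**One layer.** The translation by $h$ changes $\Delta_1$ by $-hq_\tau$. So no two points of $\{|\Delta_1|\le h_0q_\tau/3\}$ differ by a positive integer multiple of the translation by $h_0$. By Lemma 3 this set has probability less than $\rho$, and (9) holds with $c_1=h_0/3$.

**At least two layers.** Set

$$
\delta=\frac{\rho\,\xi}{Ls(3kK)^{L-1}},\qquad c_0=\frac{h_0(\beta\delta)^{L-1}}{3\cdot6^{L-2}},\qquad R=\frac{2K^{L-1}B^L(s+1)^L}{\rho\,c_0}.
$$

Then $c_0\le1$, $R\ge1$, and $k\delta_l\le\rho\xi/(Ls)$ for $l\le M$.

Truncate the features by replacing $x_v$ with $0$ whenever $v\notin S$ and $\|x_v\|_\infty>R$. Let $\tilde D$ be $D$ computed from the truncated features, and interpret (5) in the same way. Truncation commutes with all the moves in Lemma 4. Each of the following events has probability at most $\rho$.

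- The event $|w_1|<\rho\xi$, because $|w_1|\ge|W^1_{11}|$.
- The event $\max_{v\in S}\|x_v\|_\infty>R$, by Markov's inequality, because $sB^L/R^L\le\rho$.
- The failure of (5). Given everything except $b_l$, each of its at most $Ls$ inequalities fails with probability at most $k\delta_l/\xi$.

Now fix $W^1$ with $|w_1|\ge\rho\xi$. Let $\mathcal E$ be the set of configurations for which the parameters lie in the box, the features on $S$ are bounded by $R$, condition (5) holds, and

$$
|\tilde D|\le c_0R^{2-L}q_\tau .
$$

We claim that $\mathcal E$ has conditional probability less than $\rho$. Consider these translations:

- the compensated shift by $h_0\delta$;
- for each $2\le l\le M$, the addition of $\delta/R$ to $w_l$;
- for each $2\le l\le M$, the addition of $\delta_l$ to $b_l$, listed twice.

Each moves one uniform parameter by at most $\xi/k$, at a cost of at most $1/(2k)$ in total variation. The first also translates the features by $h_0\delta/|w_1|\le h_0$, at a further cost of at most $1/(2k)$.

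If the claim failed, Lemma 3 would give a cube in $\mathcal E$. Let $\omega$ be its vertex at which the first of the two $b_l$-steps has been taken for each $l$, and no other step. The cube then contains a set $T_M$ based at $\omega$, with $h_0\delta\le\gamma\le k\delta$. Lemma 4 gives $\max_{T_M}|\tilde D|\ge\frac32c_0R^{2-L}q_\tau$, which contradicts $T_M\subseteq\mathcal E$. This proves the claim, and hence

$$
\mathbb P\big(|\tilde D|\le c_0R^{2-L}q_\tau\big)\le4\rho .
$$

It remains to undo the truncation. It does not affect $Z_0^L(i)$, which depends only on the features in $S$. Propagating the Lipschitz bound through the layers gives

$$
\mathbb E|D-\tilde D|\le K^{L-1}\sum_vP_\tau^L(i,v)\,\mathbb E\big[\|x_v\|_\infty\mathbf 1\{\|x_v\|_\infty>R\}\big]\le K^{L-1}B^LR^{1-L}.
$$

By Markov's inequality,

$$
\mathbb P\big(|D-\tilde D|>\tfrac12c_0R^{2-L}q_\tau\big)\le\frac{2K^{L-1}B^L}{c_0Rq_\tau}\le\rho .
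$$

This proves (9) with $c_1=\frac12c_0R^{2-L}$.

**Conclusion.** Combining (9) with Lemmas 1(b) and 2 gives (2), with $c_\varepsilon=\beta\rho^2\xi^2c_1(s+1)^{1-L}$. Taking $\varepsilon=1/2$ and using the first inequality of Lemma 2 gives

$$
\ell_\tau(i)\ge\frac{N_L\beta^2\xi^4}{18}\,c_1^2\,\mathbb E q_\tau^2. \tag{10}
$$

By Lemma 1(b) and $N_L\ge1$, this implies the lower bound in (3).

If $\mathrm{tv}(h)\le J|h|$, take $h_0=1/(2k(1+J))$. The polynomial bounds then follow from the formulas above. If all features are bounded by $B$, take $R=B$ instead. Truncation then has no effect, and (10) gives (4).

### A.4 The Upper Bound

Condition on $A_\tau$, and write $|||z|||=(\mathbb E\|z\|_\infty^2)^{1/2}$. Induction on $l$ gives

$$
\max(1,\|H_t^l(v)\|_\infty)\le K^l\sum_uP_t^l(v,u)\max(1,\|x_u\|_\infty),
$$

so $|||H_t^l(v)|||\le K^lB$ for $t\in\{0,\tau\}$.

For old $v$, put $E_l(v)=|||H_\tau^l(v)-H_0^l(v)|||$ and $\pi(v)=1-d_0(v)/d_\tau(v)$. The row $P_\tau(v,\cdot)$ has mass $\pi(v)$ on new nodes. On old nodes, $P_0(v,\cdot)-P_\tau(v,\cdot)$ is nonnegative and has the same total mass. Therefore $E_0=0$ and

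$$
E_l(v)\le K\Big(\sum_{u\le n}P_\tau(v,u)E_{l-1}(u)+2K^{l-1}B\,\pi(v)\Big).
$$

The probability $p^{(l)}(v)$ of visiting a new node within $l$ steps from $v$ satisfies $p^{(0)}=0$ and

$$
p^{(l)}(v)=\pi(v)+\sum_{u\le n}P_\tau(v,u)\,p^{(l-1)}(u).
$$

By induction, $E_l\le2K^lB\,p^{(l)}$. Since $p^{(L)}(i)=p_\tau$ and $a$ is independent of the hidden layers, the upper bound in (3) follows. ∎

## Appendix B. Proof for Theorem 2

**Lower bound.** Fix a first-layer neuron $j$ with weight vector $w$ and bias $b$. Condition on $A_\tau$, $X^\circ$, the new features, $w$, and the component of $\Xi$ orthogonal to $\mathbf 1_Sw^\top$. The remaining randomness in $\Delta_j$ consists of $b$ and the independent variable

$$
G=\frac1s\sum_{v\in S}\Xi_v\cdot w\ \sim\ \mathcal N(0,\nu),\qquad \nu=\frac{\varsigma^2\|w\|_2^2}{s}.
$$

Up to a fixed additive constant, $Y_t^1(v,j)$ equals $(b+G)P_t(v,S)+bP_t(v,S^c)$. Also $P_0(v,S^c)=0$ for $v\in\mathcal N_0(i)$. So, with $b+G$ held fixed, $\Delta_j$ is a function of $b$ whose difference quotients are all at least $\beta q_\tau$. Writing a variance as half the mean squared difference of two independent copies, we get

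$$
\mathbb E\Delta_j^2\ge\beta^2q_\tau^2\ \mathbb E\operatorname{Var}(b\mid b+G).
$$

Let $h$ denote differential entropy. We use two standard inequalities for real random variables (Cover & Thomas, 2006, Section 8.6):

$$
h(U)\le\tfrac12\log(2\pi e\operatorname{Var}U),\qquad \mathbb E\operatorname{Var}(U\mid U')\ge\frac{e^{2h(U\mid U')}}{2\pi e}.
$$

Since $h(b\mid b+G)=h(b)+h(G)-h(b+G)$ and $h(b)=\log(2\xi)$, they give

$$
\mathbb E\operatorname{Var}(b\mid b+G)\ge\frac{2\xi^2}{\pi e}\cdot\frac{\nu}{\nu+\xi^2/3}=\frac{2\xi^2}{\pi e}\cdot\frac{\lambda V}{1+\lambda V},
\qquad \lambda=\frac{d\varsigma^2}{s},\quad V=\frac{3\|w\|_2^2}{d\xi^2}.
$$

Each $|w_k|$ stochastically dominates a uniform variable on $[0,\xi]$. To bound the average over $w$ from below, we may therefore assume that $w$ is centred. Then $\mathbb EV=1$ and $\mathbb EV^2\le9/5$. By Cauchy–Schwarz,

$$
\mathbb E\frac{\lambda V}{1+\lambda V}\ge\frac{\lambda(\mathbb EV)^2}{\mathbb E[V(1+\lambda V)]}\ge\frac{\lambda}{1+2\lambda}.
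$$

Sum over the $N_1$ neurons and apply Lemma 2.

**Sharpness.** Let $\mathcal G_0$ be complete, so that $s=n$, and let $X_0=\Xi$. Each new node has feature $0$ and joins exactly the old nodes. Then

$$
q_\tau=\frac{s\tau}{(s+\tau)^2}+\frac{\tau}{(s+\tau)(s+1)},\qquad P_\tau^2(i,v)=\frac{1-q_\tau}{s}\quad(v\in S).
$$

Centre all weights, including $a$, at $0$. Centre the first-layer biases at $-T$ and the second-layer biases at $-T^2$. For fixed features and perturbations, all pre-activations are negative once $T$ is large. In that case

$$
f_\tau(i)-f_0(i)=-\beta^2\,\frac{q_\tau}{s}\sum_{v\in S}x_vW^1W^2a .
$$

The two outputs agree when all features vanish, and their Lipschitz constants in the features are bounded independently of $T$. Dominated convergence therefore gives

$$
\ell_\tau(i)\longrightarrow\kappa_2\,d\varsigma^2q_\tau^2/s\qquad(T\to\infty).
$$

This proves the sharpness claim. Finally, $q_s\ge1/4$ while $q_\tau\to1/(s+1)$ as $\tau\to\infty$, which proves the claim about decreasing distortion in Remark 3. ∎

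## Appendix C. Proof for Theorem 3

Let $g(x)=\sigma(\cdots\sigma(xW^1)\cdots W^L)\,a$. Using $|\sigma(y)|\ge\beta|y|$ and the second-moment bound from the proof of Lemma 2 in each layer, we get $\mathbb E_\theta\,g(x)^2\ge\kappa_L\|x\|_2^2$.

Let hats denote the GCN with its biases removed, evaluated on the features $\mathbf 1_S(v)\bar x$. Positive homogeneity of $\sigma$ gives $\hat f_t(i)=P_t^L(i,S)\,g(\bar x)$. Hence

$$
\hat f_\tau(i)-\hat f_0(i)=-q_\tau\,g(\bar x).
$$

The errors $E_t^l(v)=\max(1,\|H_t^l(v)-\hat H_t^l(v)\|_\infty)$ satisfy $E_t^l\le KP_tE_t^{l-1}$. It follows that

$$
|f_t(i)-\hat f_t(i)|\le\|a\|_1K^L(1+\Gamma+U_t),\qquad U_t=\sum_{v>n}P_t^L(i,v)\|x_v\|_\infty ,
$$

where $U_0=0$. Minkowski's inequality in $\theta$ now yields

$$
\mathbb E_\theta|f_\tau(i)-f_0(i)|^2\ge\Big(\sqrt{\kappa_L}\,q_\tau\|\bar x\|_2-\Lambda(2+2\Gamma+U_\tau)\Big)_+^2 .
$$

The function $z\mapsto z_+^2$ is convex and nondecreasing, and $\mathbb E[U_\tau\mid A_\tau,X_0]\le B$. Jensen's inequality and Lemma 1(b) give the stated bound.

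The integrand in that bound is integrable, and it is nondecreasing in $\tau$ by Lemma 1(a). Consider the set of $X_0$ with

$$
\sqrt{\kappa_L}\,(s+1)^{-L}\|\bar x\|_2>\Lambda(2+2\Gamma+B).
$$

This set is open. It is nonempty, because one can take $\Gamma=0$ and $\bar x$ large. So, with positive probability, $X_0$ lies in it and node $n+\tau$ joins $i$. On that event $p_\tau>p_{\tau-1}$ and $p_\tau\ge1/(s+1)$, and the integrand increases strictly. ∎

## Appendix D. Related Work

### D.1 Representation Change in Evolving Graphs

The closest work is Lu et al. (2024). We take from it the parameter model, the definition of distortion and the last-layer variance computation. Our hypotheses and theirs are not nested: Theorem 1 drops centring and full support, and adds independent noise and a moment bound. If $L=1$ and $X_0=\Xi$ is centred, Lemma 2 recovers (1) with its exact constant, for new features of any mean. The cross term in $\mathbb E\|\Delta\|_2^2$ then vanishes by independence.

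Ennadir et al. (2025) bound from above the change in a node embedding after an event in a dynamic graph. Ito et al. (2025) study class separation for linear GCNs on dynamic graphs. Keriven et al. (2020) and Adam-Day et al. (2024) study limits of network outputs on large random graphs.

### D.2 Stability and Sensitivity of Graph Networks

Gama et al. (2020) prove upper stability bounds under graph perturbations. Davidson & Dym (2025) study lower Hölder stability in expectation over the parameters. They show that, in the Tree Mover's Distance, the achievable exponent for sum-based ReLU networks deteriorates with depth. For graph growth with noisy initial features, (2) is linear in $p_\tau$ at every depth.

Xu et al. (2018) relate GCN influence to random walks, assuming that all computation paths are equally likely to be active. We make no such assumption. Absorbing a constant input shift into a bias is a familiar device, used for example by Kindermans et al. (2017). Assumption 2(1) follows the viewpoint of smoothed analysis (Spielman & Teng, 2004).
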